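# ROOT-$k$ ESTIMATION OF THE LONGITUDINAL LAW OF A HIDDEN MARKOV DISEASE MARKER FROM A PREVALENT COHORT EXAMINED ONLY ONCE

Claude

*Autonomous unpublished manuscript*

A prevalent cohort study with follow-up records a date of onset, a possibly censored date of death and, often, one assessment of severity made at recruitment. We show that such data can determine the joint law of the assessments that an incident case would give at any number of visits, although no subject is assessed twice. The marker is an arbitrary noisy reading of an unobserved time-homogeneous Markov process, which must satisfy a bridging condition. We prove this condition for almost every finite multistate model on a given transition diagram. We also prove it for every one-dimensional diffusion running from a regular reflecting boundary to a regular lethal one, when deaths at that boundary are distinguished from other deaths, and for finite mixtures of such diffusions with almost any speeds.

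Under stationary incidence and independent residual censoring, a single penalized least squares estimator converges at the parametric rate without knowledge of the hidden process. For visits separated by a fixed minimum gap, its error bound grows linearly in the number of visits. A split-sample version gives asymptotically exact confidence intervals for nonzero probabilities. Identification fails if either the onset dates or the follow-up are omitted. With a continuum of disease subtypes, the attainable rate can be no better than logarithmic.

*AMS subject classifications.* Primary 62N02; secondary 62G20, 62M05.

*Key words and phrases.* Prevalent cohort, length-biased sampling, natural history, hidden Markov model, null controllability, identifiability.

**1. Introduction.** Prevalent cohorts are recruited to learn the natural history of a disease without waiting for new cases to arise. Their statistical theory has concentrated on one feature of that history, its duration. When incidence is stationary, the survivor function can be estimated by the unconditional NPMLE of Vardi [22]. Asgharian and Wolfson [3], building on [23], studied its asymptotics under random censoring of the residual lifetimes; see also [2].

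One also wants to know what happens between onset and death. For instance, what proportion of the patients who are mildly impaired after one year will be severely impaired after three? This question concerns the joint law of a marker at several times, and it appears to require repeated measurements. Hidden Markov models of progression are usually fitted to panel data [11, 18]. Nonparametric identification results for such models use three consecutive observations [7]. The estimators of de Uña-Álvarez and Mandel [5] allow cross-sectional sampling, but require the history before recruitment.

Dynamics have also been inferred from unlinked snapshots. That literature assumes, for example, a gradient drift for an observed state [14, 24] or a deterministic latent flow [13]; see [17] for recent identifiability results.

This paper shows that, for large classes of hidden Markov processes, one measurement per subject suffices in a prevalent cohort. The joint law of the marker at any fixed visit times is identified, and it can be estimated from $k$ subjects at rate $k^{-1/2}$. The conditional law of the marker given the hidden state is unrestricted. The classes include generic finite multistate models, with remissions and death from any state, and boundary-to-boundary diffusion models, a form of the first passage models discussed in [1]. The same estimator serves for all of them. It does not recover the hidden process, which need not be identified.

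Our starting point is the formula $f_U(a+r)/\mu$ for the joint density of the current and residual lifetimes ([3], equation (2.1)), where $f_U$ is the incident lifetime density and $\mu$ its mean. As observed in [3], the likelihood for survival does not involve the two durations separately. Once a marker is measured between them, their separate values become useful. The residual lifetime of one subject can stand in for that subject's later visits. The function that performs this substitution can be learned from other subjects, by varying the current lifetime. Repeating the substitution splices together any number of visits.

It helps to distinguish three sampling schemes, in each of which the marker is measured only at recruitment:

(i) The onset date is ascertained, and the subject is followed for death.

(ii) The onset date is ascertained, but there is no follow-up.

(iii) The subject is followed for death, but the onset date is unknown.

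Our positive results concern (i). The Canadian Study of Health and Aging [3, 25] has this structure if a severity score from the diagnostic examination is taken as the marker. Under (ii) or (iii), identification already fails with two hidden states.

Several ideas come from other fields. In finite dimensions, the splicing is the algebra of observable operator models [9, 12], and is akin to the identification of generic bilinear systems from single pulses [20]. Bridge functions are taken from proximal causal inference [16]. The use of an adjoint equation for root-$k$ inference in an ill-posed problem follows [4, 19].

For diffusions, the existence of bridges is a null controllability problem, which we solve by the moment method of Fattorini and Russell [6]. Martin, Rosier and Rouchon [15] proved null controllability for speed densities in $L^p$, $p>1$. For our boundary conditions, a spectral identity allows arbitrary finite speed measures of full support. We know of no earlier root-$k$ estimator of the multi-visit law from data of type (i) in these nonparametric models.

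Section 2 gives the model and the bridging condition. Section 3 derives a master equation and proves identification. Uniform convergence and asymptotic normality are treated in Sections 4 and 5. Section 6 verifies the bridging condition. Section 7 examines other sampling schemes and gives a lower bound, and Section 8 discusses limitations. Two analytic lemmas are proved in the Appendix.

## 2. Preliminaries and the bridging condition.

2.1. *The incident process.* From onset, the disease follows an unobserved time-homogeneous Markov process $(\xi_t)_{0\le t<X}$ on a measurable space $\mathcal X$, with initial law $\alpha$ and lifetime $0<X<\infty$. Each death has a type $J\in\{0,1\}$. If causes are not recorded, we set $J\equiv1$. Given the history up to $t<X$, the triple $(\xi_{t+\cdot},X-t,J)$ has the law $\mathbb P_{\xi_t}$ of a process started at $\xi_t$. Write
$$P_tu(x)=\mathbb E_x[u(\xi_t);X>t],\qquad S(t)=\mathbb P_\alpha(X>t),\qquad \mu=\mathbb E_\alpha X .$$
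We assume throughout that $\mu<\infty$ and that $S(t)>0$ for all $t$. For a signed measure $\rho$, we write $\rho u=\int u\,d\rho$.

An examination at time $t<X$ yields a marker $Z_t$ with law $M(\xi_t,\cdot)$, where $M$ is an arbitrary Markov kernel into an arbitrary measurable space. Given $(\xi,X,J)$, distinct examinations are independent and have these laws.

For $0=t_0<t_1<\dots<t_m$ and measurable $f_1,\dots,f_m$ bounded by 1 in absolute value, our target is
$$\theta=\mathbb E_\alpha\Big[1\{X>t_m\}\prod_{j=1}^m f_j(Z_{t_j})\ \Big|\ X>t_1\Big].\tag{2.1}$$
These quantities give the joint law of markers and survival among incident cases alive at the first visit. Multiplication by $S(t_1)$ removes the conditioning. We call the schedule *$h$-spaced* if $t_j-t_{j-1}\ge2h$ for $j=1,\dots,m$.

2.2. *The prevalent cohort.* Let $A$ and $R$ be the current and residual lifetimes of a recruited subject, and let $Z$ be the marker at recruitment. Unsubscripted $\mathbb P$ and $\mathbb E$ refer to such a subject. Under stationary incidence, for bounded measurable $c$, $f$ and $b$,
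$$\mathbb E[c(A)f(Z)b(R,J)]=\frac1\mu\int_0^\infty c(a)\,\alpha P_a(gu)\,da,\tag{2.2}$$
where $g=Mf$ and $u(x)=\mathbb E_xb(X,J)$. In particular, $A$ and $R$ both have density $S/\mu$, and $(A+R,J)$ has law $t\,\mathbb P_\alpha(X\in dt,J=j)/\mu$.

The residual censoring time $C$ is independent of $(A,Z,R,J)$. We observe $k$ independent copies of
$$(A,Z,V,\delta,\delta J),\qquad V=R\wedge C,\quad\delta=1\{R\le C\}.$$
Fix $h>0$ with $\mathbb P(C>2h)>0$. Put $\bar F_A(r)=\mathbb P(A\ge r)$ and $\bar F_V(r)=\mathbb P(V\ge r)$. For $r\le2h$,
$$W(r):=1/\mathbb P(C\ge r)=\bar F_A(r)/\bar F_V(r).$$
With $\omega=\delta W(V)1\{V\le2h\}$, every bounded measurable $F$ satisfies
$$\mathbb E[\omega F(A,Z,V,J)]=\mathbb E[F(A,Z,R,J);R\le2h].\tag{2.3}$$

2.3. *Bridges.* Let $\mathcal H_0$ be the Sobolev space $H_0^1(0,h)$, whose elements we extend by zero to the real line. Define
$$\|b\|^2=h\int_0^h(b')^2,\qquad\|b\|_*^2=h^3\int_0^h(b'')^2,$$
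with $\|b\|_*=\infty$ if $b\notin H^2(0,h)$. Then $\int|b'|\le\|b\|\le\|b\|_*$, and closed $\|\cdot\|_*$-balls are compact in $(\mathcal H_0,\|\cdot\|)$. Define a function and a signed measure on $\mathcal X$ by
$$\mathcal Rb(x)=\mathbb E_x[Jb(X)],\qquad\mathcal Ac=\int_0^hc(a)\,\alpha P_a\,da .$$

CONDITION $(\mathrm B_h)$. *There is $L<\infty$ with the following two properties.*

(a) *For every measurable $u$ with $|u|\le1$, there is $b\in\mathcal H_0$ with $\mathcal Rb=P_hu$ and $\|b\|_*\le L$.*

(b) *For every signed measure $\rho$ of total variation at most 1, there is $c\in\mathcal H_0$ with $\mathcal Ac=\rho P_h$ and $\|c\|_*\le L$.*

Part (a) says that a function of the time to death can reproduce any prediction made $h$ units ahead. Part (b) says that a signed weighting of recent onsets can reproduce any population that has evolved for time $h$. Neither part involves the marker. We say that (B) holds if $(\mathrm B_h)$ holds for every $h>0$, with $L$ allowed to depend on $h$.

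**3. General overview and master equation.** We express $\theta$ as one coordinate of the solution of a linear equation whose coefficients are moments of the observed data. The equation is ill-posed and may have many solutions. However, an adjoint equation is also solvable, and this makes the coordinate of interest both unique and stable.

Fix an $h$-spaced schedule. Put $s_j=t_j-t_{j-1}-h\ge h$ and $I=1\{t_1-h<A\le t_1\}$, and define
$$\begin{aligned}
H(c,b)&=\mathbb E[\omega J\,c(A)b(V)],\\
K_j(c,b)&=\mathbb E[\omega J\,c(A-s_j)f_j(Z)b(V-h)],\\
\ell(b)&=\mathbb E[\omega J\,b(A+V-h)/(A+V)],\\
\pi&=h^{-1}\mathbb E[I(1-\omega1\{A+V\le t_1\})].
\end{aligned}\tag{3.1}$$
Let $\mathcal H=\mathbb R\times\mathcal H_0^m$, with elements $\mathbf b=(b_0,b_1,\dots,b_m)$. Both norms extend to $\mathcal H$ by summing squares. Put $\mathbf e=(1,0,\dots,0)$. Define a bounded operator $T$ and a vector $\mathbf v$ by
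$$\begin{aligned}
\langle\mathbf c,T\mathbf b\rangle&=c_0\{\pi b_0-\ell(b_1)\}+\sum_{j=1}^mH(c_j,b_j)-\sum_{j=1}^{m-1}K_j(c_j,b_{j+1}),\\
\langle\mathbf c,\mathbf v\rangle&=\mathbb E[c_m(A-s_m)f_m(Z)].
\end{aligned}\tag{3.2}$$
Each expectation involves at most one marker value. We write $T^\top$ for the adjoint of $T$.

LEMMA 1 (Master equation). *Assume $(\mathrm B_h)$, and let $N=(1+mL^2)^{1/2}$. Then $\pi=S(t_1)/\mu$, and the equations*
$$T\mathbf b=\mathbf v,\qquad T^\top\mathbf c=\mathbf e\tag{3.3}$$
*have solutions $\mathbf b^\circ$ and $\mathbf c^\circ$ with $\|\mathbf b^\circ\|_*\le N$ and $\|\mathbf c^\circ\|_*\le N/\pi$. If $\mathbf c$ is any solution of the second equation, then*
$$b_0-\theta=\langle\mathbf c,T\mathbf b-\mathbf v\rangle\qquad\text{for every }\mathbf b\in\mathcal H.\tag{3.4}$$

PROOF. Every integrand multiplying $\omega$ in (3.1) vanishes when $V>2h$, so (2.3) removes the censoring. Thus
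$$\pi=h^{-1}\mathbb P(t_1-h<A\le t_1<A+R)=S(t_1)/\mu .$$
Since $b\in\mathcal H_0$ vanishes on $(-\infty,0]$, the Markov property gives $\mathbb E_x[Jb(X-h)]=P_h\mathcal Rb(x)$. Writing $g_j=Mf_j$, we obtain from (2.2) and the law of $(A+R,J)$ that
$$\begin{aligned}
\mu H(c,b)&=(\mathcal Ac)(\mathcal Rb),&\mu K_j(c,b)&=(\mathcal Ac)P_{s_j}(g_jP_h\mathcal Rb),\\
\mu\ell(b)&=\alpha P_h\mathcal Rb,&\mu\langle\mathbf c,\mathbf v\rangle&=(\mathcal Ac_m)P_{s_m}g_m .
\end{aligned}\tag{3.5}$$

Working backward through the visits, put
$$u_m=P_{s_m}g_m,\qquad u_j=P_{s_j}(g_jP_hu_{j+1}).$$
Conditional independence and the Markov property give $S(t_1)\theta=\alpha P_hu_1$. Since $s_j\ge h$, each $u_j$ is the image under $P_h$ of a function bounded by 1. Hence $u_j=\mathcal Rb_j^\circ$ with $\|b_j^\circ\|_*\le L$. By (3.5), $\mathbf b^\circ=(\theta,b_1^\circ,\dots,b_m^\circ)$ solves the first equation.

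Working forward, put
$$\rho_1=\alpha P_h,\qquad\rho_{j+1}u=\rho_jP_{s_j}(g_jP_hu).$$
Each $\rho_j$ has the form $\rho P_h$ with $\rho$ of total variation at most 1. Hence $\rho_j=\mathcal Ac_j$ with $\|c_j\|_*\le L$. By (3.5), $H(c_1,\cdot)=\ell$ and $H(c_{j+1},\cdot)=K_j(c_j,\cdot)$. For $\mathbf c^\circ=\pi^{-1}(1,c_1,\dots,c_m)$, the terms in (3.2) therefore cancel to give $\langle\mathbf c^\circ,T\mathbf b\rangle=b_0$.

Finally, $\langle\mathbf c,T\mathbf b-\mathbf v\rangle=\langle T^\top\mathbf c,\mathbf b-\mathbf b^\circ\rangle=b_0-\theta$. □

THEOREM 1. *Among models satisfying* (B) *and $\mathbb P(C>0)>0$, the law of $(A,Z,V,\delta,\delta J)$ determines $S$ and every quantity* (2.1). *It therefore determines all finite-dimensional distributions of the marker process, jointly with the lifetime.*

PROOF. The density $S/\mu$ of $A$ determines $S$, because $S(0+)=1$. Given a schedule, choose $h$ so small that the schedule is $h$-spaced and $\mathbb P(V>2h)>0$. The observed law determines $T$ and $\mathbf v$. By (3.4), every solution of $T\mathbf b=\mathbf v$ has $b_0=\theta$. □

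The models compared in Theorem 1 need not have the same state space.

**4. Uniform convergence of $\hat\theta$.** Let
$$\widehat W(r)=\frac{\#\{i:A_i\ge r\}}{1\vee\#\{i:V_i\ge r\}}.$$
Define $\widehat T$ and $\hat{\mathbf v}$ by (3.1) and (3.2), with $W$ replaced by $\widehat W$ and $\mathbb E$ by the sample mean $\widehat{\mathbb E}$. Our estimator is
$$\hat{\mathbf b}=\arg\min_{\mathbf b}\big\{k\|\widehat T\mathbf b-\hat{\mathbf v}\|^2+\|\mathbf b\|_*^2\big\},\qquad\hat\theta=\hat b_0 .\tag{4.1}$$
The criterion is a coercive, strictly convex quadratic, so the minimizer exists and is unique. Since $\widehat T$ has finite rank, it is found by solving a finite linear system. The penalty weight does not depend on the model.

THEOREM 2. *Assume $(\mathrm B_h)$ and $\mathbb P(C>2h)>0$. Let $\mathcal F$ be a class of functions bounded by 1 that is Donsker for the law of $Z$. There is a sequence $\Delta_k=O_p(1)$ such that*
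$$|\hat\theta-\theta|\le\frac{\mu(1+mL^2)}{S(t_1)}\,\frac{(1+\Delta_k)^2}{\sqrt k}\tag{4.2}$$
*simultaneously for all $m$, all $h$-spaced schedules and all $f_1,\dots,f_m\in\mathcal F$.*

PROOF. Let $\mathcal G$ consist of the functions
$$1\{A>a\}f(Z),\qquad\omega J1\{A>a,V>r\}f(Z),$$
$$\omega1\{A>a,\ A+V\le t\},\qquad h\omega J1\{A+V>t\}/(A+V),$$
where $a,r\ge0$, $t\ge h$ and $f\in\mathcal F\cup\{1\}$. Products of uniformly bounded Donsker classes are Donsker ([21], Example 2.10.8), so $\mathcal G$ is Donsker. Also $\bar F_V(2h)>0$. The Dvoretzky–Kiefer–Wolfowitz inequality then shows that
$$\Delta_k:=(3+4/h)\sqrt k\Big\{\sup_{F\in\mathcal G}|\widehat{\mathbb E}F-\mathbb EF|+\sup_{r\le2h}|\widehat W(r)-W(r)|\Big\}=O_p(1).$$

Denote the expression in braces by $\varepsilon$. If $\|b\|\le1$, then $b(r)=\int_0^h1\{r>u\}b'(u)\,du$ and $\int|b'|\le1$. Substituting this representation shows that the errors in $H$, $K_j$, $\mathbf v$ and $h\ell$ each have norm at most $\varepsilon$. The error in $h\pi$ is at most $3\varepsilon$. The operator $\widehat T-T$ is block bidiagonal, so for every $m$,
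$$\sqrt k\,\big(\|\widehat T-T\|+\|\hat{\mathbf v}-\mathbf v\|\big)\le\Delta_k .\tag{4.3}$$

By (4.3), the criterion in (4.1) is at most $(1+\Delta_k^2)N^2$ at $\mathbf b^\circ$. It follows that
$$\|\hat{\mathbf b}\|_*\le(1+\Delta_k)N,\qquad\sqrt k\|\widehat T\hat{\mathbf b}-\hat{\mathbf v}\|\le(1+\Delta_k)N .\tag{4.4}$$
A second use of (4.3) gives
$$\sqrt k\|T\hat{\mathbf b}-\mathbf v\|\le(1+\Delta_k)N+\Delta_k(1\vee\|\hat{\mathbf b}\|)\le(1+\Delta_k)^2N .\tag{4.5}$$
Now apply (3.4) with $\mathbf c=\mathbf c^\circ$. □

COROLLARY 1. *Assume $(\mathrm B_h)$ and $\mathbb P(C>2h)>0$, and let $Z$ take values in $\mathbb R^p$. For each $h$-spaced schedule, the function*
$$(z_1,\dots,z_m)\mapsto\mathbb P_\alpha(Z_{t_1}\le z_1,\dots,Z_{t_m}\le z_m,\ X>t_m\mid X>t_1)$$
*is estimated with supremum error $O_p(k^{-1/2})$, uniformly over all marker kernels $M$.*

PROOF. Take $\mathcal F$ to be the indicators of lower orthants. Then $\mathcal G$ is a finite union of VC classes of indicators, each multiplied by a fixed bounded function. Theorem 2.14.1 of [21] bounds its expected empirical process supremum independently of $M$. None of $L$, $S$, $W$ and the law of $\widehat W$ depends on $M$. □

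**5. Asymptotic normality.** Since (3.3) need not have unique solutions, we do not try to prove that $\hat{\mathbf b}$ converges. Sample splitting and studentization make this unnecessary.

Fix the schedule and $f_1,\dots,f_m$. From the first $n_1=\lfloor k/2\rfloor$ subjects, compute $\widehat T$, the minimizer $\hat{\mathbf b}$ of (4.1) with $n_1$ in place of $k$, and
$$\hat{\mathbf c}=\arg\min_{\mathbf c}\big\{n_1\|\widehat T^\top\mathbf c-\mathbf e\|^2+\|\mathbf c\|_*^2\big\}.$$
From the other $n=k-n_1$ subjects, compute the analogous quantities $\widetilde W$, $\widetilde T$ and $\tilde{\mathbf v}$. Put
$$\tilde\theta=\hat b_0+\langle\hat{\mathbf c},\tilde{\mathbf v}-\widetilde T\hat{\mathbf b}\rangle .$$

To define the standard error, write $\langle\mathbf c,\mathbf v-T\mathbf b\rangle=\mathbb E[\Gamma_0+\omega\Gamma_1]$, where
$$\begin{aligned}
\Gamma_0={}&c_m(A-s_m)f_m(Z)-h^{-1}b_0c_0I,\\
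\Gamma_1={}&h^{-1}b_0c_0I\,1\{A+V\le t_1\}+Jc_0\frac{b_1(A+V-h)}{A+V}\\
&-J\sum_{j\le m}c_j(A)b_j(V)+J\sum_{j<m}c_j(A-s_j)f_j(Z)b_{j+1}(V-h).
\end{aligned}$$
Let
$$\Lambda_A(a)=\mathbb E\frac{\omega\Gamma_11\{V\le a\}}{\bar F_A(V)},\qquad\Lambda_V(a)=\mathbb E\frac{\omega\Gamma_11\{V\le a\}}{\bar F_V(V)},$$
and
$$\psi_{\mathbf b,\mathbf c}=\Gamma_0+\omega\Gamma_1+\Lambda_A(A)-\Lambda_V(V).$$
Let $\tilde\sigma^2$ be the sample variance of $\psi_{\hat{\mathbf b},\hat{\mathbf c}}$ in the second subsample, after replacing $\mathbb E$, $W$, $\bar F_A$ and $\bar F_V$ by their estimates from that subsample.

THEOREM 3. *Assume $(\mathrm B_h)$ and $\mathbb P(C>2h)>0$. If the schedule is $h$-spaced and $\theta\ne0$, then $\tilde\sigma=O_p(1)$ and*
$$\sqrt n\,(\tilde\theta-\theta)/\tilde\sigma\xrightarrow{w}N(0,1).$$

PROOF. By (4.4), (4.5) and the same argument for the adjoint equation,
$$\|\hat{\mathbf b}\|_*+\|\hat{\mathbf c}\|_*=O_p(1),\qquad\|T\hat{\mathbf b}-\mathbf v\|+\|T^\top\hat{\mathbf c}-\mathbf e\|=O_p(k^{-1/2}).\tag{5.1}$$
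Thus, with probability arbitrarily close to one, $(\hat{\mathbf b},\hat{\mathbf c})$ lies in a fixed compact set $\mathcal K\subset\mathcal H^2$, which we may take to contain $(\mathbf b^\circ,\mathbf c^\circ)$. Let $\mathcal K_0$ be the compact subset of $\mathcal K$ on which (3.3) holds. By compactness and (5.1), on the event just described the distance from $(\hat{\mathbf b},\hat{\mathbf c})$ to $\mathcal K_0$ tends to zero in probability. Choose a nearest point of $\mathcal K_0$ and use its second component $\mathbf c$ in (3.4). This gives
$$\hat b_0+\langle\hat{\mathbf c},\mathbf v-T\hat{\mathbf b}\rangle-\theta=\langle\mathbf c-\hat{\mathbf c},T\hat{\mathbf b}-\mathbf v\rangle=o_p(k^{-1/2}).\tag{5.2}$$

Now condition on the first subsample. The functions $\Gamma_0$, $\Gamma_1$ and $\psi$ are bounded uniformly over $\mathcal K$. Uniformly in $r\le2h$,
$$\frac{\widetilde W(r)}{W(r)}-1=\frac1n\sum_l\Big\{\frac{1\{A_l\ge r\}}{\bar F_A(r)}-\frac{1\{V_l\ge r\}}{\bar F_V(r)}\Big\}+O_p(n^{-1}).$$
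Up to $O_p(n^{-1})$, estimation of the weights therefore adds to $\tilde\theta$ the bounded V-statistic
$$\frac1{n^2}\sum_{i,l}\omega_i\Gamma_{1i}\Big\{\frac{1\{A_l\ge V_i\}}{\bar F_A(V_i)}-\frac{1\{V_l\ge V_i\}}{\bar F_V(V_i)}\Big\}.$$
For $i\ne l$, the summand has conditional mean zero given subject $i$, and conditional mean $\Lambda_A(A_l)-\Lambda_V(V_l)$ given subject $l$. The Hoeffding decomposition and (5.2) yield
$$\tilde\theta-\theta=(\widetilde{\mathbb E}-\mathbb E)\psi_{\hat{\mathbf b},\hat{\mathbf c}}+o_p(n^{-1/2}),\tag{5.3}$$
where $\widetilde{\mathbb E}$ is the mean over the second subsample.

The variance $\sigma^2(\mathbf b,\mathbf c)$ of $\psi_{\mathbf b,\mathbf c}$ is continuous on $\mathcal H^2$. We show that it is positive on $\mathcal K_0$. There $b_0=\theta$, and $c_0\pi=\langle\mathbf c,T\mathbf e\rangle=1$. On $\{V>2h\}$, the weight $\omega$ vanishes and $\Lambda_V(V)$ is constant. The function $\Lambda_A$ is continuous, because $R$ has a density.

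At least one point $a_0\in\{t_1-h,t_1\}$ lies outside $(s_m,s_m+h)$, and then $c_m(a-s_m)\to0$ as $a\to a_0$. Hence, on $\{V>2h\}$, $\psi$ has limits as $A\uparrow a_0$ and as $A\downarrow a_0$, uniformly in the other variables. These limits differ by $|\theta|/(h\pi)>0$. Each one-sided neighborhood $U$ of $a_0$ satisfies
$$\mathbb P(A\in U,V>2h)=\mu^{-1}\mathbb P(C>2h)\int_US(a+2h)\,da>0 .$$
So $\psi$ is not almost surely constant.

It follows that $\sigma(\hat{\mathbf b},\hat{\mathbf c})$ and its reciprocal are $O_p(1)$. The conditional Berry–Esseen theorem applied to (5.3) gives the normal limit with $\sigma(\hat{\mathbf b},\hat{\mathbf c})$ in place of $\tilde\sigma$.

Finally, the estimates of $W$, $\bar F_A$ and $\bar F_V$ are uniformly consistent on $[0,2h]$. So are those of $\Lambda_A$ and $\Lambda_V$, which conditionally are means of a bounded function times half-line indicators. Therefore $\tilde\sigma-\sigma(\hat{\mathbf b},\hat{\mathbf c})\to0$ in probability. □

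## 6. Processes that satisfy the bridging condition.

6.1. *Finite multistate models.* Let $\mathcal X=\{1,\dots,d\}$ and $P_t=e^{Qt}$, and let $q$ be the column vector of rates of type 1 death. A *diagram* specifies the possible initial states, transitions and deaths of each type. We require that every state can be reached from an initial state and can lead to a type 1 death.

The following theorem is a form of structural controllability for compartmental systems; compare [8].

THEOREM 4. *For a finite chain,* (B) *holds if and only if each of the families $\{Q^iq\}_{0\le i<d}$ and $\{\alpha Q^i\}_{0\le i<d}$ spans $\mathbb R^d$. On every diagram, this is true for Lebesgue almost every choice of the positive rates and initial probabilities.*

PROOF. Since $e^{Qh}$ is invertible, $(\mathrm B_h)$ says that $\mathcal R$ and $\mathcal A$ map $\{b:\|b\|_*<\infty\}$ onto $\mathbb R^d$. We have $\mathcal Rb=\int b(r)e^{Qr}q\,dr$. A row vector $w$ annihilates this range exactly when $we^{Qr}q=0$ on $(0,h)$, that is, when $wQ^iq=0$ for all $i$. The same argument applies to $\mathcal A$. The Cayley–Hamilton theorem gives the first assertion.

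The two relevant determinants are polynomials in the rates and initial weights, and are homogeneous in the latter. It suffices to show that neither vanishes identically.

For the first determinant, retain from each state only the first arrow of a shortest route to a type 1 death. Give these arrows distinct positive rates $r_i$ and set all other rates to zero. The $i$th entry of $(z-Q)^{-1}q$ is then $\prod_lr_l/(z+r_l)$, the product being over the states on the retained route from $i$. In a nontrivial linear combination of these entries, take a state $i$ with nonzero coefficient whose route is longest. Only its term has a pole at $-r_i$. So the entries are linearly independent, and $\{Q^iq\}$ spans.

For the second determinant, reverse all transitions and allow exit exactly from the original initial states. By the previous paragraph, there are positive rates on the reversed diagram for which $\{\tilde Q^i\tilde q\}$ spans, where $\tilde q=-\tilde Q\mathbf 1$. Let $\tilde\alpha$ be a probability vector whose support is the set of states from which death was originally allowed. The vector $\tilde\alpha(-\tilde Q)^{-1}$ has positive entries. Let $D$ be the diagonal matrix with these entries, and put
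$$Q=D^{-1}\tilde Q^\top D,\qquad\alpha=(D\tilde q)^\top .$$
Then $-Q\mathbf 1=D^{-1}\tilde\alpha^\top$ and $\alpha\mathbf 1=1$. After the death rates are divided among the allowed types, this is a chain on the original diagram. The vectors $\alpha Q^i=(D\tilde Q^i\tilde q)^\top$ span. □

6.2. *Diffusions.* By a *progression diffusion* we mean a diffusion on $[0,1)$ in natural scale that starts at 0, is reflected there, and dies on reaching 1. Its speed measure $\nu$ and killing measure $\kappa$ are finite measures on $(0,1)$, and $\nu$ charges every open interval. We normalize so that its generator is $u\mapsto(du'-u\,d\kappa)/d\nu$. Killing represents death before the end stage.

After a change of scale, this includes diffusions on a compact interval with bounded measurable drift and killing rate, and with a measurable diffusion coefficient bounded away from zero and infinity. Singular speed measures are also allowed.

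THEOREM 5. *Condition* (B) *holds in each of the following cases.*

(a) *The process is any progression diffusion, and $J=1$ exactly when 1 is reached. If $\kappa=0$, this requires no cause of death.*

(b) *The process is a progression diffusion and $J\equiv1$. The measure $\nu$ has a positive Lipschitz density on $[0,1]$, and $d\kappa=\zeta\beta\,d\nu$, where $\beta\ge0$ is bounded and $\zeta\ge0$ lies outside a countable set depending on $(\nu,\beta)$.*

(c) *At onset, one of finitely many unobserved subtypes is drawn, each with positive probability. Subtype $s$ follows a process as in* (a) *or* (b), *run at speed $\gamma_s>0$. The vector $(\gamma_s)$ lies outside a Lebesgue null set depending on these processes.*

We need two lemmas, both proved in the Appendix. Write $\mathcal Lb(z)=\int b(r)e^{-zr}dr$.

LEMMA 2. *Let $\lambda_1,\lambda_2,\dots$ be distinct positive numbers with $\sum\lambda_j^{-1}<\infty$, and put $d_j=\prod_{i\ne j}(1-\lambda_j/\lambda_i)$. For each $h>0$ there is $L_0<\infty$ with the following property. Whenever the sum below is finite, there is $b\in C^2(\mathbb R)$, supported in $[0,h/2]$, such that*
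$$\mathcal Lb(\lambda_j)=a_j\quad\text{for all }j,\qquad\|b\|_*\le L_0\sum_j\frac{|a_j|}{|d_j|}e^{\lambda_jh/2}.$$

LEMMA 3. *Let $(\lambda_j)$ and $(\lambda_i')$ be increasing positive sequences, each having $O(\sqrt z)$ terms below $z$. For almost every $\gamma>0$, the products $\Pi_j=\prod_i(1-\gamma\lambda_j/\lambda_i')$ are all nonzero, and $\log(1/|\Pi_j|)\le O(\sqrt{\lambda_j}\log\lambda_j)$ as $j\to\infty$.*

We also use the following classical facts about progression diffusions ([10], Chapter 4). Here $(\cdot,\cdot)$ denotes the inner product of $L^2(\nu)$.

(F1) The Green operator $G=\int_0^\infty P_t\,dt$ has a continuous symmetric kernel on $[0,1]^2$ with respect to $\nu$. For bounded $f$, the function $u=Gf$ satisfies $u(1)=0$ and
$$u(x)=u(0)+\int_0^x(x-y)\{u(y)\kappa(dy)-f(y)\nu(dy)\}.$$

(F2) There is an orthonormal basis of continuous functions $e_j=\lambda_jGe_j$, with $0<\lambda_j\uparrow\infty$. The transition density with respect to $\nu$ is $\sum_je^{-\lambda_jt}e_j(x)e_j(y)$.

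(F3) For $z\ge0$, $\mathbb E_x[e^{-zX};1\text{ is reached}]=\varphi_z(x)/\varphi_z(1)$, where $\varphi_z$ is the unique continuous solution of
$$\varphi_z(x)=1+\int_0^x(x-y)\varphi_z(y)\,(z\nu+\kappa)(dy).\tag{6.1}$$

PROOF OF THEOREM 5. Implied constants may depend on the model, but not on $j$, $u$ or $\rho$.

*Step 1: a spectral identity.* Solve (6.1) by iteration for complex $z$, and put $B=|z|\nu(0,1)+\kappa(0,1)$. The $n$th term integrates a product of $n$ spacings, which is at most $n^{-n}$, over a strictly ordered simplex of mass at most $B^n/n!$. Hence $\varphi_z$ is entire in $z$, and $|\varphi_z|\le e^{2\sqrt B}$.

Put $\Phi(z)=\varphi_z(1)$, $w(x)=\mathbb P_x(1\text{ is reached})$ and $q_j=\lambda_j(w,e_j)$. By (F3) and the Markov property,
$$\varphi_z+zG\varphi_z=\Phi(z)w\tag{6.2}$$
for $z\ge0$, and hence for all complex $z$. Taking inner products with $e_j$ gives
$$(z+\lambda_j)(\varphi_z,e_j)=q_j\Phi(z).\tag{6.3}$$

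By (F1) and uniqueness in (6.1), $e_j=e_j(0)\varphi_{-\lambda_j}$. Thus $e_j(0)\ne0$, the eigenvalues are distinct, and $\Phi(-\lambda_j)=0$. Conversely, (6.2) shows that every zero of $\Phi$ is some $-\lambda_j$. Differentiating (6.3) at $-\lambda_j$ gives
$$e_j(0)\,q_j\,\Phi'(-\lambda_j)=1 .\tag{6.4}$$

So the zeros are simple. Since $\Phi$ has order at most $1/2$, Hadamard's theorem gives $\Phi(z)=\Phi(0)\prod_j(1+z/\lambda_j)$. For $z>0$, each $\lambda_j\le z$ contributes a factor of at least 2, so there are $O(\sqrt z)$ such eigenvalues. In particular, $\sum\lambda_j^{-1}<\infty$. In the notation of Lemma 2, (6.4) becomes
$$1/d_j=\Phi(0)\,e_j(0)\,q_j/\lambda_j .\tag{6.5}$$
This identity takes the place of any estimate of the gaps between eigenvalues. By (F1) and the Cauchy–Schwarz inequality,
$$\sup|e_j|+|q_j|=O(\lambda_j).\tag{6.6}$$

*Step 2: reduction to moment problems.* Let $\bar w(x)=\mathbb P_x(J=1)$ and $\bar q_j=\lambda_j(\bar w,e_j)$. The function $u_z(x)=\mathbb E_x[Je^{-zX}]$ satisfies $u_z+zGu_z=\bar w$, so $(u_z,e_j)=\bar q_j/(z+\lambda_j)$. Uniqueness of Laplace transforms, together with (F2), gives
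$$(\mathcal Rb,e_j)=\bar q_j\,\mathcal Lb(\lambda_j),\qquad(\mathcal Ac)e_j=e_j(0)\,\mathcal Lc(\lambda_j).$$

For $b$ as in Lemma 2, $\mathcal Rb=G(\mathcal Rb')$ is continuous. So is $P_hu$, by (F2) and (6.6). The measures $\mathcal Ac$ and $\rho P_h$ have bounded densities with respect to $\nu$. Equality of the coefficients therefore implies the equalities required in $(\mathrm B_h)$. It suffices to solve
$$\mathcal Lb(\lambda_j)=e^{-\lambda_jh}\frac{(u,e_j)}{\bar q_j},\qquad\mathcal Lc(\lambda_j)=e^{-\lambda_jh}\frac{\rho e_j}{e_j(0)}.\tag{6.7}$$

Suppose that
$$\bar q_j\ne0\text{ for all }j,\qquad q_j/\bar q_j=O(\lambda_j).\tag{6.8}$$
If $a_j$ denotes either right-hand side in (6.7), then (6.5) and (6.6) give $|a_j/d_j|=O(\lambda_je^{-\lambda_jh})$. Since $\sum\lambda_je^{-\lambda_jh/2}<\infty$, Lemma 2 proves $(\mathrm B_h)$ for every $h$. In case (a), $\bar q_j=q_j\ne0$, so (6.8) holds. This proves (a).

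*Step 3: all-cause mortality.* In case (b), let $\varrho$ be the density of $\nu$. Then $e_j''=(\zeta\beta-\lambda_j)\varrho e_j$ almost everywhere, with $e_j'(0)=e_j(1)=0$. Integration gives
$$\bar q_j=\lambda_j(1,e_j)=-e_j'(1)+\zeta(\beta,e_j).$$
The function $\mathcal E=(e_j')^2+\lambda_j\varrho e_j^2$ satisfies
$$|\mathcal E'|=|2\zeta\beta\varrho e_je_j'+\lambda_j\varrho'e_j^2|=O(\mathcal E),\qquad\int_0^1\mathcal E\ge\lambda_j .$$
By Gronwall's inequality, $e_j'(1)^2=\mathcal E(1)$ is at least a positive multiple of $\lambda_j$. Since $(\beta,e_j)$ is bounded, $|\bar q_j|\to\infty$.

For fixed $j$, the eigenvalue $\lambda_j$ is continuous in $\zeta$ by the min–max principle. It is in fact analytic, because $\Phi$ is entire in $(z,\zeta)$ and its zeros in $z$ are simple. Thus $\zeta\mapsto(1,\varphi_{-\lambda_j})$ is analytic on $[0,\infty)$. It is nonzero at $\zeta=0$, where $\bar q_j=q_j$. Outside a countable set of $\zeta$, no $\bar q_j$ vanishes. Then $\inf_j|\bar q_j|>0$, and (6.8) follows from (6.6). This proves (b).

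*Step 4: subtypes.* Running a diffusion at speed $\gamma$ replaces $\nu$ by $\nu/\gamma$. This multiplies its eigenvalues by $\gamma$ and preserves (6.8). For the mixture, we must solve (6.7) simultaneously over the union of the spectra, with the second right-hand side divided by the probability of the subtype.

Apply Lemma 3 to each ordered pair of subtypes. For almost every vector of speeds, the spectra are disjoint. Moreover, passing from one spectrum to the union multiplies $1/|d_j|$ by at most $\exp\{O(\sqrt{\lambda_j}\log\lambda_j)\}$ for large $j$. The factor $e^{-\lambda_jh/2}$ in Step 2 absorbs this for every $h>0$. Lemma 2 now proves (c). □

**7. Other sampling schemes and a lower bound.** We first show that both durations are needed.

PROPOSITION 1. *Under scheme* (ii) *or scheme* (iii), *the two-visit law is not identified, even among two-state chains satisfying* (B).

PROOF. Consider the chain $1\to2\to\text{death}$, started at 1, with $J\equiv1$. Give it successive rates $(1,2)$ in model I and $(2,1)$ in model II. Both satisfy the rank conditions of Theorem 4, and both have lifetime density $f_U(t)=2(e^{-t}-e^{-2t})$. Let the marker be binary, with success probabilities $g=(g(1),g(2))$.

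For scheme (ii), take $g=(0,1)$ in model I and $g=(0,\frac12)$ in model II. Both give $\mathbb P(A\in da,Z=1)=\mu^{-1}(e^{-a}-e^{-2a})\,da$, so $(A,Z)$ has the same law. The marker sequence $(1,0)$ is impossible in model I and has positive probability in model II.

For scheme (iii), take $g=(\frac12,0)$ in model I and $g=(1,0)$ in model II. Both give $\mathbb P(Z=1,R\in dr)=f_U(r)\,dr/(2\mu)$, so $(Z,R)$ has the same law. The sequence $(0,1)$ has positive probability only in model I. □

With a constant marker, models I and II also show that scheme (i) need not identify the hidden chain.

Stationarity is what makes (3.1) a system of simple moments. It is not needed for identification.

PROPOSITION 2. *Theorem 1 remains true if the incidence $a$ time units before recruitment is an unknown function $\iota(a)>0$ with $\int\iota S<\infty$.*

PROOF. The incidence changes the marginal law of $A$, but not the conditional law of the other variables given $A$. Choose $h$ with $\mathbb P(V>2h)>0$. By independent censoring, the conditional law determines $S(a+r)/S(a)$ for almost every $a$ and all $r\le2h$. Letting $a\downarrow0$ and then chaining these ratios determines $S$. Replacing the marginal density of $A$ by $S/\mu$ produces the stationary law, to which Theorem 1 applies. □

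Identification alone does not give a polynomial rate. The next example shows that the parametric rate can be lost when finitely many subtypes are replaced by a continuum.

PROPOSITION 3. *Let the hidden state be constant in time and uniform on $[1,2]$, with death rate $x$ in state $x$ and $J\equiv1$. Let the marker be binary, with unknown 1-Lipschitz success probability $g(x)$, and suppose there is no censoring. Fix $0<t_1<t_2$ and take $f_1(z)=f_2(z)=z$. Then $\theta$ is identified in this model, but*
$$\liminf_{k\to\infty}\,(\log k)^5\inf_{\check\theta}\sup_g\mathbb E|\check\theta-\theta|>0,$$
*where the infimum is over all estimators.*

PROOF. On $\{Z=1\}$, the pair $(A,R)$ has subdensity $\mu^{-1}\int_1^2g(x)xe^{-x(a+r)}dx$. This determines $g$, and hence
$$\theta(g)=S(t_1)^{-1}\int_1^2g(x)^2e^{-xt_2}dx .$$

Let $p_n$ be the Legendre polynomial of degree $n$ on $[1,2]$, so that $|p_n|\le1$, $|p_n'|\le2n^2$ and $\int p_n^2=1/(2n+1)$. Compare $g_0=1/2$ with $g_1=1/2+p_n/(2n^2)$.

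For $s\ge0$, the functions $e^{-xs}$ and $xe^{-xs}$ are bounded by $3e^{-s/2}$ on the complex disc $|x-3/2|\le1$. By Cauchy's estimates, on $[1,2]$ they differ from their Taylor polynomials of degree $n-1$ at $3/2$ by at most $6\cdot2^{-n}e^{-s/2}$. By orthogonality, the same bound holds for their integrals against $p_n$.

The two laws of one observation are therefore at total variation distance $O(2^{-n})$. Also, for large $n$, $\theta(g_1)-\theta(g_0)$ is at least a positive multiple of $n^{-5}$. Take $n=\lceil2\log_2k\rceil$. The distance between the two laws of the sample tends to zero, and Le Cam's two-point bound gives the result. □

**8. Concluding remarks.** Under the bridging condition, a prevalent cohort examined once identifies the joint law of the marker at repeated visits. Under stationarity, it yields the same rate $k^{-1/2}$ as a study that actually makes those visits. The estimator is the same whether the hidden process is a finite chain, a diffusion or a mixture covered by Theorem 5.

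The condition cannot be confirmed from the data alone. A permanent trait that affects the marker but is independent of progression and survival violates (B). With one measurement, such a trait cannot be told apart from fresh measurement error. The constant $L$ may also be very large, for example when $h$ is small or two subtypes are nearly alike. Our results concern rates and asymptotic coverage; we have not studied efficiency or performance at practical sample sizes.

Two further questions remain open. One is the best rate when the incidence is unknown. The other is what can be achieved for hidden diffusions in two or more dimensions, where Weyl's law makes $\sum\lambda_j^{-1}$ diverge and Lemma 2 no longer applies.

## APPENDIX

PROOF OF LEMMA 2. We use the classical construction of a smooth, compactly supported function by infinite convolution. Choose $n_0$ with $\sum_{j>n_0}4/\lambda_j\le h/4$. Take independent uniform variables on $[0,4/\lambda_j]$ for $j>n_0$, and $n_0+4$ further independent uniform variables on $[0,h/(4n_0+16)]$. Their sum has a density $\chi$ supported in $[0,h/2]$.

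For real $x$,
$$\Big(\frac{\sin2x}{2x}\Big)^2\le\frac1{1+x^2}.$$
Indeed, for $|x|\le1$ the left side is at most $\cos^2x=(1+\tan^2x)^{-1}$, and for $|x|\ge1$ it is at most $1/(4x^2)$. Apply this with $x=\tau/\lambda_j$ for $j>n_0$, and use the additional uniform variables to absorb the first $n_0$ factors. We obtain
$$|\mathcal L\chi(\mathrm i\tau)|\prod_{j\ge1}|1-\mathrm i\tau/\lambda_j|=O\big((1+|\tau|)^{-4}\big),\qquad\tau\in\mathbb R.\tag{A.1}$$
In particular, $\chi$ is infinitely differentiable.

The functions
$$\eta_{j,n}=\prod_{i\le n,\ i\ne j}\Big(1-\frac1{\lambda_i}\frac d{dr}\Big)\chi$$
are supported in $[0,h/2]$. Their Fourier transforms converge pointwise as $n\to\infty$. They are dominated by the left side of (A.1), because every factor in the product there has modulus at least 1. By Fourier inversion, $\eta_{j,n}$ converges in $C^2(\mathbb R)$ to a function $\eta_j$ supported in $[0,h/2]$, and $\sup_j\|\eta_j\|_{C^2}<\infty$. Moreover,
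$$\mathcal L\eta_j(z)=\mathcal L\chi(z)\prod_{i\ne j}(1-z/\lambda_i).$$
This vanishes at $\lambda_i$ for $i\ne j$, and equals $d_j\mathcal L\chi(\lambda_j)$ at $\lambda_j$. Since $\mathcal L\chi(\lambda_j)\ge e^{-\lambda_jh/2}$, the function
$$b=\sum_j\frac{a_j\,\eta_j}{d_j\,\mathcal L\chi(\lambda_j)}$$
has the required properties. □

PROOF OF LEMMA 3. Discard the countably many ratios $\gamma=\lambda_i'/\lambda_j$. Then no $\Pi_j$ vanishes. Fix $B<\infty$, and for $\lambda_j\ge2$ let
$$E_j=\{\gamma\in(0,B]:|1-\gamma\lambda_j/\lambda_i'|<\lambda_j^{-2}\text{ for some }i\}.$$
Only the $O(\sqrt{\lambda_j})$ indices with $\lambda_i'\le2B\lambda_j$ can contribute. Each contributes an interval of length at most $4B\lambda_j^{-2}$. So $E_j$ has measure $O(\lambda_j^{-3/2})$, which is summable. By the Borel–Cantelli lemma, almost every $\gamma\le B$ belongs to only finitely many $E_j$.

Fix such a $\gamma$, let $j$ be large and put $z=\gamma\lambda_j$. There are $O(\sqrt z)$ factors of $\Pi_j$ with $\lambda_i'\le2z$, and each has modulus at least $\lambda_j^{-2}$. For the remaining factors, summation over dyadic ranges gives
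$$-\sum_{\lambda_i'>2z}\log(1-z/\lambda_i')\le2z\sum_{\lambda_i'>2z}\frac1{\lambda_i'}=O(\sqrt z).$$
Combining the two bounds and letting $B\to\infty$ through the integers completes the proof. □

## REFERENCES

[1] AALEN, O. O. and GJESSING, H. K. (2001). Understanding the shape of the hazard rate: A process point of view. *Statist. Sci.* **16** 1–22.

[2] ASGHARIAN, M., M'LAN, C. E. and WOLFSON, D. B. (2002). Length-biased sampling with right censoring: An unconditional approach. *J. Amer. Statist. Assoc.* **97** 201–209.

[3] ASGHARIAN, M. and WOLFSON, D. B. (2005). Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data. *Ann. Statist.* **33** 2109–2131.

[4] BENNETT, A., KALLUS, N., MAO, X., NEWEY, W., SYRGKANIS, V. and UEHARA, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

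[5] DE UÑA-ÁLVAREZ, J. and MANDEL, M. (2018). Nonparametric estimation of transition probabilities for a general progressive multi-state model under cross-sectional sampling. *Biometrics* **74** 1203–1212.

[6] FATTORINI, H. O. and RUSSELL, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.* **43** 272–292.

[7] GASSIAT, E., CLEYNEN, A. and ROBIN, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* **26** 61–71.

[8] HAYAKAWA, Y., HOSOE, S., HAYASHI, M. and ITO, M. (1984). On the structural controllability of compartmental systems. *IEEE Trans. Automat. Control* **29** 17–24.

[9] HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78** 1460–1480.

[10] ITÔ, K. and MCKEAN, H. P. (1965). *Diffusion Processes and Their Sample Paths.* Springer, Berlin.

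[11] JACKSON, C. H., SHARPLES, L. D., THOMPSON, S. G., DUFFY, S. W. and COUTO, E. (2003). Multistate Markov models for disease progression with classification error. *The Statistician* **52** 193–209.

[12] JAEGER, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.* **12** 1371–1398.

[13] LAGEMANN, C., LAGEMANN, K., BRUNTON, S. L. and MUKHERJEE, S. (2026). Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470.

[14] LAVENANT, H., ZHANG, S., KIM, Y.-H. and SCHIEBINGER, G. (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* **34** 428–500.

[15] MARTIN, P., ROSIER, L. and ROUCHON, P. (2016). Null controllability of one-dimensional parabolic equations by the flatness approach. *SIAM J. Control Optim.* **54** 198–220.

[16] MIAO, W., GENG, Z. and TCHETGEN TCHETGEN, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105** 987–993.

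[17] NGUYEN, N. D. and MALYSHEVA, V. (2026). Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060.

[18] SATTEN, G. A. and LONGINI, I. M. (1996). Markov chains with measurement error: Estimating the "true" course of a marker of the progression of human immunodeficiency virus disease. *Appl. Statist.* **45** 275–309.

[19] SEVERINI, T. A. and TRIPATHI, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* **170** 491–498.

[20] SONTAG, E. D., WANG, Y. and MEGRETSKI, A. (2009). Input classes for identifiability of bilinear systems. *IEEE Trans. Automat. Control* **54** 195–207.

[21] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[22] VARDI, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: Nonparametric estimation. *Biometrika* **76** 751–761.

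[23] VARDI, Y. and ZHANG, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* **20** 1022–1039.

[24] WEINREB, C., WOLOCK, S., TUSI, B. K., SOCOLOVSKY, M. and KLEIN, A. M. (2018). Fundamental limits on dynamic inference from single-cell snapshots. *Proc. Natl. Acad. Sci. USA* **115** E2467–E2476.

[25] WOLFSON, C., WOLFSON, D. B., ASGHARIAN, M., M'LAN, C. E., ØSTBYE, T., ROCKWOOD, K. and HOGAN, D. B. (2001). A reevaluation of the duration of survival after the onset of dementia. *New England J. Medicine* **344** 1111–1116.
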